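\documentclass{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\Det}{\operatorname{Det}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Extremal Oscillations in the Multiscale Complexity of Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How strongly can the complexity profile of $n$ real Gaussian variables
oscillate if the covariance matrix has condition number at most a fixed
$\kappa$? For $\kappa\le2$, the complexities at scales $k\ge2$ are at most
$4n\ln n$ in magnitude. For $\kappa>2$, the largest amplitude is
$\Gamma^{n+o(n)}$, where $\Gamma=1+2(\sqrt\kappa-\sqrt2)^2/(\kappa-1)$.
We also find the exact exponent at every scale proportional to $n$. In
particular, the largest magnitude of the co-information of all $n$ variables
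is $[2(\sqrt\kappa-1)/(\sqrt\kappa+1)]^ne^{o(n)}$. One-dimensional rings with
a sufficiently large, fixed interaction range and exponentially decaying
correlations come arbitrarily close to the growth constant $\Gamma$. Large
oscillations therefore need neither a critical point nor a global constraint.
\end{abstract}
\maketitle

The complexity profile $C_n(k)$ is designed to measure the information shared
by at least $k$ of the $n$ components of a system \cite{BarYam,Allen}. It is
an alternating sum of entropies, and it need not be positive or monotonic.
Its oscillations have been interpreted as the mark of a constraint on the
system as a whole \cite{Emergence}. For Gaussian variables, Metzler and
Bar-Yam \cite{MB} found large oscillations in the infinite-range
antiferromagnet near its transition, where the sum of the spins is pinned.
They found only weak ones on the frustrated triangular lattice, and
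exponential decay in $k$ at weak coupling.

To learn something from an observed oscillation, one has to know how large it
could have been if nothing were pinned. A natural way to exclude pinning is to
bound the condition number of the covariance matrix by a constant $\kappa$.
All normalized linear combinations of the variables then have the same
variance up to a factor $\kappa$, and the system stays away from any
transition. We determine the largest profile compatible with this condition,
to exponential order in $n$. Exponentially large oscillations are possible
exactly when $\kappa>2$, and they can reach the top scale $k=n$ exactly when
$\kappa>9$. Interactions of finite range suffice to approach the largest
growth rate.

Gaussian information inequalities are inequalities between principal minors
\cite{Shadbakht}, and sharp constants have recently been obtained for certain
ratios of minors that are bounded on the whole positive definite cone
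\cite{Boege}. The ratios in the complexity profile are unbounded on that cone.
Expansions in walks \cite{Walks} can be bounded term by term, but this
requires the system to remain stable when all couplings are made
ferromagnetic. We know of no earlier determination of the threshold or the
growth rate.

Our upper bound uses a familiar method from the study of Boolean functions:
one averages over subsets of a given size \cite{Minsky} and applies extremal
properties of polynomials in one variable \cite{Linial,Iyer}, here discrete
Chebyshev polynomials, as in Ref.~\cite{Williamson}. That method ignores almost
all the structure of a determinant. The main work is to show that Gaussian
entropies nevertheless saturate it. We do so with random projections, using
exact moment formulas from Refs.~\cite{Matsumoto,Cunden}.

Section \ref{SEC-Formalism} expresses the profile through principal minors and
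states the main theorem. Sections \ref{SEC-Upper} and \ref{SEC-Lower} prove the
upper and lower bounds. Section \ref{SEC-Models} treats specific interactions,
including the finite-range rings, and Sec.~\ref{SEC-Summary} collects the
conclusions.

\section{Complexity and principal minors}
\label{SEC-Formalism}

Consider $n$ real Gaussian variables, or spins, with positive definite
covariance matrix $R$. Put $K=R^{-1}$; this is $-\mathbf J$ in the notation of
Ref.~\cite{MB}, but we do not fix its diagonal. The condition number is the
ratio of the largest to the smallest eigenvalue, and is the same for $R$ and
$K$. The profile is
\be
C_n(k)=\sum_{j=0}^{k-1}(-1)^{k-j-1}\binom{n-j-1}{k-j-1}Q(n,j),
\label{profile}
\ee
where $Q(n,j)$ is the sum of the entropies of all sets of $n-j$ spins. We set
$C_n(k)=0$ for $k>n$ and $D(k)=C_n(k)-C_n(k+1)$, with the sign opposite to
that in Ref.~\cite{MB}. Only scales $k\ge2$ will be considered, since $C_n(1)$
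depends on the units.

For a set $S$ of spins, let $K_S$ be the principal submatrix, and define
\be
W(S)=-\tfrac12\ln\Det K_S,\qquad
w(S)=\sum_{U\subseteq S}(-1)^{|S|-|U|}W(U),\qquad
f(t)=\binom nt^{-1}\sum_{|S|=t}W(S),
\ee
with $W(\emptyset)=0$. Given the other spins, those in $S$ have covariance
$K_S^{-1}$. Hence $Q(n,j)=\binom nj[Q(n,0)-\frac j2\ln(2\pi e)-f(j)]$. By
Pascal's rule, $D(k)=-\sum_{j\le k}(-1)^{k-j}\binom{n-j}{k-j}Q(n,j)$. Writing
$\Delta f(t)=f(t+1)-f(t)$, we obtain
\be
D(k)=\binom nk\Delta^kf(0)=\sum_{|S|=k}w(S)\qquad(2\le k\le n).
\label{Dk}
\ee
Rescaling the spins individually leaves these numbers unchanged, so our upper
bounds may be applied after any such rescaling.

Let $\cC(n,k;\kappa)$ and $\cD(n,k;\kappa)$ be the suprema of $|C_n(k)|$ and
$|D(k)|$ over all systems of $n$ spins with condition number at most $\kappa$.
A very large value does signal an oscillation. Indeed, the sum rule
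$\sum_{k\ge1}C_n(k)=Q(n,n-1)$ \cite{BarYam} gives
$0\le\sum_{k\ge2}C_n(k)\le\frac n2\ln\kappa$, so an exponentially large
complexity must be accompanied by one of the opposite sign.

With $h(u)=u\ln u$ and $h(0)=0$, define
\begin{align}
\eta&=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
E_\kappa(x)=\max_{x\le y\le1}\Phi(x,y),\\
\Phi(x,y)&=y\ln\eta-\tfrac12[h(1+y)+h(1-y)]+h(y+x)-h(y-x)-2h(x).
\end{align}
The function $E_\kappa(x)$ is jointly continuous for $\kappa>1$ and
$0\le x\le1$.

\medskip\noindent
{\bf Theorem 1.} {\it Fix $\kappa>1$.

(a) For $2\le k\le n$, $\cD(n,k;\kappa)\le2\kappa n(\kappa-1)^k/k$. In
particular, $\cC(n,k;\kappa)\le4n\ln n$ if $\kappa\le2$.

(b) If $n\to\infty$ and $k/n\to x\in(0,1]$, with $k\le n$, then
$n^{-1}\ln\cC(n,k;\kappa)\to E_\kappa(x)$.

(c) If $\kappa>2$, then
\be
\max_{2\le k\le n}\cC(n,k;\kappa)=\Gamma(\kappa)^{n+o(n)},\qquad
\Gamma(\kappa)=1+\frac{2(\sqrt\kappa-\sqrt2)^2}{\kappa-1}.
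\ee
This rate is attained by matrices $K=I+\theta\Pi$, where $\Pi$ is an
orthogonal projection and $0<\theta\le\kappa-1$.}
\medskip

The top complexity $C_n(n)$ is the co-information of the $n$ spins. Its
exponent is $E_\kappa(1)=\ln(2\eta)$, which changes sign at $\kappa=9$.

The constant $\Gamma$ comes from maximizing $E_\kappa$. Since
$\partial_x\Phi=\ln[(y^2-x^2)/x^2]$, the best $x$ for a given $y$ is
$y/\sqrt2$. There,
\be
\Phi=y\ln u-\tfrac12[h(1+y)+h(1-y)],\qquad u=(3+2\sqrt2)\eta.
\ee
We have $u>1$ exactly when $\kappa>2$. In that case the best $y$ is
$\tanh\ln u$, and
\be
\max_xE_\kappa(x)=\ln\frac{u+u^{-1}}2=\ln\Gamma(\kappa),
\quad\mbox{attained at}\quad x^*=\sqrt{\frac{1-\Gamma^{-2}}2}.
\label{peak}
\ee

\section{Upper bound}
\label{SEC-Upper}

On functions of $t\in\{0,\dots,n\}$ we use the inner product
$(f,g)=(n+1)^{-1}\sum_tf(t)\overline{g(t)}$. Its orthogonal polynomials are
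the discrete Chebyshev polynomials, that is, the Hahn polynomials with both
parameters zero \cite{Koekoek}. For $0\le L\le n$ they are given by
\begin{align}
q_L(t)&=\sum_{j=0}^L(-1)^jB(L,j)\binom tj\Big/\binom nj,
&B(L,j)&=\frac{(L+j)!}{(L-j)!\,j!^2},\label{qL}\\
\|q_L\|^2&=\frac{n+L+1}{(2L+1)(n+1)}\,\gamma_L^{-2},
&\gamma_L&=\frac{n!}{\sqrt{(n-L)!\,(n+L)!}}\le1.\label{norm}
\end{align}

After multiplication by a scalar, any $K$ of condition number at most $\kappa$
has the form $(1+\eta^2)I-2\eta A$, where $A$ is symmetric and $\|A\|\le1$.
For the ordinary Chebyshev polynomials $T_\ell$,
\be
-\tfrac12\ln(1+\zeta^2-2\zeta\lambda)
=\sum_{\ell\ge1}\frac{\zeta^\ell}{\ell}T_\ell(\lambda)
\qquad(-1\le\lambda\le1,\ |\zeta|<1).
\ee
Let $\tau_\ell(t)$ be the average of $\Tr T_\ell(A_S)$ over $|S|=t$, and put
\be
f_\zeta(t)=\sum_{\ell\ge1}\frac{\zeta^\ell}{\ell}\tau_\ell(t),\qquad
D_\zeta(k)=\binom nk\Delta^kf_\zeta(0).
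\label{fzeta}
\ee
For real $\zeta$ these are the functions $f$ and $D$ of the matrix
$(1+\zeta^2)I-2\zeta A$. We allow all complex $|\zeta|\le\eta$, because the
lower bound will need them.

Since $\|A_S\|\le1$, we have $|\tau_\ell(t)|\le n$. A closed walk with $j$
distinct sites lies in a random $t$-element set with probability
$\binom tj/\binom nj$, so $\tau_\ell$ is a polynomial of degree at most
$\ell$. It is therefore orthogonal to $q_L$ when $\ell<L$, which gives
\be
\frac{|(f_\zeta,q_L)|}{\|q_L\|^2}
\le\frac{n\eta^L}{L(1-\eta)\|q_L\|}
\le\frac{2n\,\eta^L\gamma_L}{(1-\eta)\sqrt L}\qquad(L\ge1).
\ee
Expand $f_\zeta$ in the $q_L$, and use
$\binom nk\Delta^kq_L(0)=(-1)^kB(L,k)$ for $L\ge k$. The result is
\be
|D_\zeta(k)|\le\frac{2n}{(1-\eta)\sqrt k}\sum_{L=k}^n\eta^L\gamma_LB(L,k).
\label{master}
\ee

Twice the same expression bounds $|C_n(k)|$. To see this, it suffices to show
that $|\sum_{j\ge k}(-1)^jB(L,j)|\le2B(L,k)$. The ratios
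$B(L,j)/B(L,j-1)=(L+j)(L-j+1)/j^2$ decrease with $j$, so $B(L,j)$ is unimodal.
If $k$ is at or beyond the mode, the alternating tail is bounded by its first
term. Otherwise the sum over $j<k$ is bounded by $B(L,k)$, and the complete
sum is $q_L(n)=(-1)^L$.

For part (a), we use $\gamma_L\le1$ and
\be
\sum_{L\ge k}\eta^LB(L,k)=\binom{2k}k\frac{\eta^k}{(1-\eta)^{2k+1}}
\le\frac{(\kappa-1)^k}{(1-\eta)\sqrt k},
\ee
where $4\eta/(1-\eta)^2=\kappa-1$. As $(1-\eta)^{-2}\le\kappa$, the bound on
$\cD$ follows. Summing it over $k$ gives the bound on $\cC$.

Finally, Stirling's formula gives, uniformly for $0\le k\le L\le n$,
\be
\ln[\eta^L\gamma_LB(L,k)]=n\,\Phi(k/n,L/n)+O(\ln n).
\label{stirling}
\ee
Together with Eqs.~(\ref{master}) and (\ref{peak}), this proves the upper
bounds in (b) and (c).

\section{Lower bound from random projections}
\label{SEC-Lower}

Let $O$ be a Haar-distributed $n\times n$ orthogonal matrix, and let $\Pi_r$
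project onto its first $r$ columns. We take $A=I-2\Pi_r$. This describes spins
whose fluctuations are reduced by a fixed factor along $r$ random directions.
Angular brackets denote the average over $O$.

The series (\ref{fzeta}) has terms of both signs. We will remove its low
orders by a signed average over the rank $r$, and show that the first
surviving term is as large as Eq.~(\ref{master}) permits. Analyticity then
prevents the later terms from cancelling it on a whole interval of couplings.

\subsection{Cyclic moments}

Put $P_{jj'}=\sum_{i\le t}O_{ij}O_{ij'}$ and, for $1\le L\le n$,
\be
\pi_L(t)=\langle P_{12}P_{23}\cdots P_{L1}\rangle,\qquad
\pi_{L,k}=\Delta^k\pi_L(0).
\ee

\medskip\noindent
{\bf Lemma 1.} {\it The function $\pi_L$ is a polynomial of degree at most
$L$. For $3\le k\le L\le n$,}
\begin{multline}
(n-2L)(n+2L-2)\,\pi_{L,k}+(4k-2n)\,\pi_{L-1,k}+4k\,\pi_{L-1,k-1}+\pi_{L-2,k}\\
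=(-1)^k\,\frac{6\,(n-2)!}{(n+L-3)!}\,B(L-2,k-2)\Big/\binom{n-2}{k-2}.
\label{recursion}
\end{multline}

\noindent{\it Proof.}
We continue a recursion for Wishart matrices to a negative value of its
parameter. Let $\mu_L(t)$ be the mean of $\Tr(XX^T)^{-L}$, where $X$ is a
$t\times(t+\alpha)$ matrix of independent standard real Gaussians and $\alpha$
is large. Let $\tilde\mu_L(t)$ be the mean of $\Tr(XX^\dagger)^{-L}$ for
standard complex Gaussians. Theorem III.5 of Cunden, Mezzadri, Simm and Vivo
\cite{Cunden}, with their index set to $1-L$, states that
\begin{multline}
[\alpha^2-(2L-1)^2]\,\mu_L(t)-(4t+2\alpha-2)\,\mu_{L-1}(t)+\mu_{L-2}(t)\\
=\frac3L\left[\tilde\mu_{L-2}(t-1)
-(2t+\alpha+L-2)\,\tilde\mu_{L-1}(t-1)\right].
\label{wishart}
\end{multline}

To relate $\mu_L$ to $\pi_L$, let $\nu(p,q)$ count the connected components of
the union of two pairings $p,q$ of $\{1,\dots,2L\}$. The Weingarten matrix
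$\mathrm{Wg}_z$ is the inverse of the matrix $z^{\nu(p,q)}$. It is rational in
$z$ and has no pole for $z\ge L$. Let $\delta_p(i)$ be $1$ if the indices
$i_1,\dots,i_{2L}$ agree on each pair of $p$, and $0$ otherwise. Put
$p_0=\{1,2\}\{3,4\}\cdots$ and $p_1=\{2,3\}\{4,5\}\cdots\{2L,1\}$. The
formulas of Collins and \'Sniady \cite{Collins} and of Matsumoto
\cite{Matsumoto} (Proposition 6 and Theorem 2 in the latter) read
\begin{align}
\Big\langle\prod_{s=1}^{2L}O_{i_sj_s}\Big\rangle
&=\sum_{p,q}\delta_p(i)\,\delta_q(j)\,\mathrm{Wg}_n(p,q),\\
\Big\langle\prod_{s=1}^L[(XX^T)^{-1}]_{i_{2s-1}i_{2s}}\Big\rangle_X
&=(-1)^L\sum_p\delta_p(i)\,\mathrm{Wg}_{1-\alpha}(p,p_0).
\end{align}
Summing over the indices gives
\be
\pi_L(t)=\sum_p\mathrm{Wg}_n(p,p_1)\,t^{\nu(p,p_0)},\qquad
\mu_L(t)=(-1)^L\sum_p\mathrm{Wg}_{1-\alpha}(p,p_0)\,t^{\nu(p,p_1)}.
\ee
This proves the statement about the degree. A cyclic shift exchanges $p_0$ and
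$p_1$, so the rational function $\mu_L$ takes the value $(-1)^L\pi_L$ at
$\alpha=1-n$.

For a complex Wishart matrix of size $s$, the mean eigenvalue density is the
sum of the squares of the first $s$ orthonormal Laguerre functions. By
Eq.~(2.9) of Ref.~\cite{Suslov}, the moment of order $-L$ of the square with
index $i$ is $[(\alpha-L)!/\alpha!]\,{}_3F_2(1-L,L,-i;1,\alpha+1;1)$. Summing
over $0\le i<s$ yields
\be
\tilde\mu_L(s)=\frac1{\alpha(\alpha-1)\cdots(\alpha-L+1)}
\sum_{j=0}^{L-1}B(L-1,j)\binom s{j+1}\Big/\binom{\alpha+j}j.
\ee
Thus Eq.~(\ref{wishart}) is an identity between polynomials in $t$ whose
coefficients are rational in $\alpha$. Since $L\le n$, none of them has a pole
at $\alpha=1-n$, and we may substitute this value.

Write $s=t-1$, $d=n-1$, $M=L-2$ and $Z=(n-2)!/(n+L-3)!$. Put
$b_j=(-1)^jB(M,j)/\binom{n-2}j$ for $0\le j\le M$, and $b_j=0$ otherwise.
After multiplication by $(-1)^L$, the right side of Eq.~(\ref{wishart})
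becomes
\be
\frac{3Z}L\sum_{j=0}^M
\left[2s-d+L+(d+M)\frac{M-j}{M+j}\right]b_j\binom s{j+1}.
\ee
Use $s\binom s{j+1}=(j+1)\binom s{j+1}+(j+2)\binom s{j+2}$. For
$0\le j\le M+1$, the coefficient of $\binom s{j+1}$ in the sum is then
\be
2L(b_j+b_{j-1})-\frac2{M+j}\big[j(d-j)\,b_j+(M+j)(M-j+1)\,b_{j-1}\big].
\ee
The bracket vanishes by the definition of $b_j$. Pascal's rule now gives
\be
(n-2L)(n+2L-2)\pi_L(t)+(4t-2n)\pi_{L-1}(t)+\pi_{L-2}(t)
=6Z\sum_jb_j\binom t{j+2}.
\ee
Apply $\Delta^k$ at $t=0$, using
$\Delta^k(t\pi)(0)=k[\Delta^k\pi(0)+\Delta^{k-1}\pi(0)]$. This is
Eq.~(\ref{recursion}). \hfill$\square$
\medskip

The four coefficients on the left of Eq.~(\ref{recursion}) are $O(n^2)$. Hence
one of the four index pairs occurring there, which we call $(L',k')$,
satisfies
\be
\binom n{k'}|\pi_{L',k'}|\ge n^{-O(1)}\frac{n!}{(n+L)!}\,B(L,k).
\label{onelarge}
\ee
Here and below, bounded shifts in the arguments of factorials are absorbed in
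the power of $n$. Since $\pi_{L',k'}\ne0$, we have $2\le k'\le L'$.

\subsection{Averaging over the rank}

Let $D^{(r)}_\zeta(k)$ be the function in Eq.~(\ref{fzeta}) for $A=I-2\Pi_r$.
For $2\le k\le L\le n$, define
\be
\Psi_{L,k}(\zeta)=\frac1{(n+1)\|q_L\|}\sum_{r=0}^nq_L(r)
\big\langle D_\zeta^{(r)}(k)\big\rangle.
\label{Psi}
\ee
By the Cauchy--Schwarz inequality, the absolute values of the weights sum to
at most $1$. So $\Psi_{L,k}$ obeys the bound (\ref{master}).

For $|S|=t$, cyclicity of the trace and invariance under row permutations give
\be
\big\langle\Tr[(\Pi_r)_S]^\ell\big\rangle
=\sum_{j_1,\dots,j_\ell\le r}
\langle P_{j_1j_2}\cdots P_{j_\ell j_1}\rangle.
\ee
Each term depends only on which indices coincide. The sum is therefore a
polynomial in $r$ of degree at most $\ell$, and for $\ell\le n$ the
coefficient of $r^\ell$ is $\pi_\ell(t)$. Orthogonality to $q_L(r)$ removes
all orders $\ell<L$ from Eq.~(\ref{Psi}). The leading coefficient of
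$T_L(1-2\lambda)$ is $(-4)^L/2$, and that of $q_L$ is
$(-1)^L\binom{2L}L(n-L)!/n!$. It follows that
\be
\Psi_{L,k}(\zeta)=c_{L,k}\,\zeta^L+O(\zeta^{L+1}),\qquad
c_{L,k}=\frac{4^L\,\|q_L\|}{2L\binom{2L}L}\,
\frac{n!}{(n-L)!}\binom nk\pi_{L,k}.
\label{leading}
\ee

Now let $k/n\to x\in(0,1]$, and choose $L\in\{k,\dots,n\}$ to maximize
$\Phi(k/n,L/n)$. Equations (\ref{norm}), (\ref{onelarge}) and (\ref{leading})
give $|c_{L',k'}|\ge n^{-O(1)}\gamma_LB(L,k)$. The function
\be
\psi(\zeta)=(\eta/\zeta)^{L'}\,\Psi_{L',k'}(\zeta)
\ee
is analytic for $|\zeta|<1$. By Eqs.~(\ref{master}) and (\ref{stirling}),
\be
|\psi(0)|\ge e^{nE_\kappa(x)-o(n)},\qquad
\max_{|\zeta|=\eta}|\psi(\zeta)|\le e^{nE_\kappa(x)+o(n)}.
\label{saturate}
\ee

Fix $0<\epsilon<1$, and slit the disk $|\zeta|<\eta$ along the real interval
$\sigma=[(1-\epsilon)\eta,\eta]$. The harmonic measure $\omega>0$ of the slit,
seen from $0$, does not depend on $n$. Since $\ln|\psi|$ is subharmonic, the
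two-constants theorem \cite{Ransford} gives
\be
\ln|\psi(0)|\le\omega\max_\sigma\ln|\psi|
+(1-\omega)\max_{|\zeta|=\eta}\ln|\psi|.
\ee
Comparing with Eq.~(\ref{saturate}), we find a real $\zeta\in\sigma$ with
$|\Psi_{L',k'}(\zeta)|\ge(1-\epsilon)^ne^{nE_\kappa(x)-o(n)}$.

Some rank $r$ and some realization of $O$ make $|D_\zeta^{(r)}(k')|$ at least
this large. The corresponding matrix $(1-\zeta)^2I+4\zeta\Pi_r$ is a multiple
of $I+\theta\Pi_r$ with $0<\theta\le\kappa-1$. As $\epsilon$ is arbitrary,
there are systems of this form with
\be
\max\{|D(k)|,|D(k-1)|\}\ge e^{nE_\kappa(x)-o(n)}.
\label{twoscales}
\ee
Taking $x=x^*$ completes the proof of Theorem 1(c).

\subsection{Shifting the scale}

Part (b) concerns one prescribed scale. To reach it, we show that a large
complexity can be moved up one scale by adding a spin.

\medskip\noindent
{\bf Lemma 2.} {\it For $\kappa'>\kappa>1$ there is a constant $c$ such that
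$\cD(n,k;\kappa)\le cn\,\cD(n+1,k+1;\kappa')$ for all $2\le k\le n$. The same
holds for $\cC$.}
\medskip

\noindent{\it Proof.}
Choose $0<\epsilon<1$ with $(\kappa+\epsilon)/(1-\epsilon)\le\kappa'$. Let $K$
have spectrum in $[1,\kappa]$, let $\|v\|\le\epsilon$, and put
\be
K^+=\begin{pmatrix}K&v\\v^T&1\end{pmatrix},\qquad K^-=K-vv^T.
\ee
The condition number of $K^+$ is at most $\kappa'$. For
$S\subseteq\{1,\dots,n\}$, the Schur complement formula gives
$W^+(S\cup\{n+1\})=W^-(S)$. Hence $w^+(S\cup\{n+1\})=w^-(S)-w(S)$, and
\be
D^+(k+1)=D(k+1)+D^-(k)-D(k).
\label{shift}
\ee
Subtracting the same identity for $v=0$ shows that
$|D^-(k)-D(k)|\le2\cD(n+1,k+1;\kappa')$.

The matrix $\kappa I$ has $D(k)=0$. Any matrix with spectrum in $[1,\kappa]$
can be reached from it by at most $n\lceil\kappa/\epsilon^2\rceil$ steps
$K\to K^-$ along its eigenvectors, with the spectrum staying in $[1,\kappa]$.
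This proves the claim for $\cD$. Summing Eq.~(\ref{shift}) over scales gives
the same identity for $C$, and hence the claim for $\cC$. \hfill$\square$
\medskip

Two simpler comparisons are also needed. Appending an independent spin shows
that $\cC(n-1,k;\kappa)\le\cC(n,k;\kappa)$. By Eq.~(\ref{Dk}), $(n-k)D(k)$ is
the sum of the values of $D(k)$ for the $n$ principal submatrices of $K$ of
size $n-1$. Thus $\cD(n,k;\kappa)\le n\,\cD(n-1,k;\kappa)$ for $2\le k<n$.

Let $\lesssim$ allow a power of $n$ and an arbitrarily small fixed increase of
$\kappa$. For $4\le k\le n$ we obtain
\be
\cD(n-1,k-2)\lesssim\cD(n-2,k-2)\lesssim\cD(n-1,k-1)
\le\cC(n-1,k-1)+\cC(n-1,k)\lesssim\cC(n,k).
\ee
By Eq.~(\ref{twoscales}), the first or the third member of this chain is at
least $e^{nE_\kappa(x)-o(n)}$. Therefore
$\liminf n^{-1}\ln\cC(n,k;\kappa')\ge E_\kappa(x)$ whenever
$1<\kappa<\kappa'$. Letting $\kappa$ increase to $\kappa'$ completes the proof
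of Theorem 1.

\section{Application to specific interactions}
\label{SEC-Models}

\subsection{Infinite-range antiferromagnet}

Take $K_{ii}=1$ and $K_{ij}=-a$ for $i\ne j$, with $-1<a<0$, as in
Ref.~\cite{MB}. Up to a scalar, $K=I+\theta\Pi$, where $\Pi$ projects onto the
constant vector and $\theta=\kappa-1=n|a|/(1-|a|)$. In this normalization
$f(t)=-\frac12\ln(1+\theta t/n)$, and Frullani's integral gives
\be
(-1)^kD(k)=\frac12\binom nk\int_0^\infty
e^{-sn/\theta}(1-e^{-s})^k\,\frac{ds}s.
\ee
Since $e^{-s}\le(1-e^{-s})/s\le1$, the integral lies between two beta
integrals. Evaluating them shows that
\be
D(k)=(-1)^k\frac{\xi}{2k}\prod_{j=0}^{k-1}\frac{\theta(n-j)}{n+\theta j}
\qquad\mbox{for some }\xi\in[1/\kappa,1].
\ee
For fixed $\kappa$ and $k=\lfloor\sqrt n\rfloor$, the product is of order
$\theta^k$. So the base $\kappa-1$ in Theorem 1(a) cannot be lowered.

For fixed $\kappa>2$, the factors exceed $1$ until
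$j/n=(\theta-1)/(2\theta)$. The amplitude is therefore
$\Gamma_{\rm AF}^{\,n+o(n)}$, with
\be
\Gamma_{\rm AF}=(\kappa-1)(2/\kappa)^{\kappa/(\kappa-1)}.
\ee
The antiferromagnet thus develops exponentially large oscillations at the
smallest condition number at which any system can. The onset $\kappa=2$
corresponds to $a=-1/(n+1)$, far from the transition at $a=-1$.

\subsection{Many constraints}

As $\kappa\to\infty$, $\Gamma_{\rm AF}$ tends to $2$, whereas $\Gamma$ tends
to $3$. The difference can be seen directly. Let $\Pi$ have rank $r$ and no
vanishing principal minor of size $r$, and let $\theta\to\infty$ in
$K=I+\theta\Pi$ at fixed $n$. Then $f(t)=-\frac12\min(t,r)\ln\theta+O(1)$, so
\be
D(k)=\frac{(-1)^{k-r-1}}2\binom nk\binom{k-2}{r-1}\ln\theta+O(1).
\ee
For one constraint the largest coefficient is $2^{n-o(n)}$. For $r\approx n/3$
and $k\approx2n/3$ it is $3^{n-o(n)}$.

\subsection{Infinite-range spin glass}

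Take $K_{ii}=1$ and $K_{ij}=K_{ji}=-ar_{ij}$, with independent standard
Gaussians $r_{ij}$ for $i<j$. The extreme eigenvalues of the coupling matrix
are almost surely $\pm2a\sqrt n\,(1+o(1))$ \cite{Bai}. At a fixed fraction
$s$ of the critical coupling, the condition number therefore tends to
$(1+s)/(1-s)$. For $s<1/3$, Theorem 1(a) gives, almost surely for large $n$,
a bound on $|C_n(k)|/n$ that decays exponentially in $k$, uniformly in $n$.
This establishes the weak-coupling decay reported in Ref.~\cite{MB} on a fixed
fraction of the disordered phase. Replacing the couplings by their absolute
values would cover only $s=O(n^{-1/2})$.

\subsection{Ring of weakly coupled cells}

The extremal systems found so far may couple every spin to every other. This
turns out to be unnecessary.

\medskip\noindent
{\bf Theorem 2.} {\it Let $\kappa>2$ and $1<\Gamma'<\Gamma(\kappa)$. There is
a cell size $m$ with the following property. For every sufficiently large odd
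$N$, there is a ring of $N$ identical cells of $m$ spins, with consecutive
cells joined by a single bond, whose condition number is at most $\kappa$ and
for which
\be
\max_{2\le k\le n}|C_n(k)|\ge(\Gamma')^n,\qquad n=mN.
\ee
The bonds have a common strength, which may depend on $N$. The variances are
at least $1/\kappa$, and the covariance of two spins that are $d$ cells apart
is at most $\frac43\,4^{-d}$ in magnitude.}
\medskip

\noindent{\it Proof.}
For a system of $n$ spins and $|z|=1$, define the complex-weighted average
\be
\Lambda_z[\varphi]=\sum_Uz^{|U|}(1-z)^{n-|U|}\varphi(U).
\ee
It factorizes over spins, and its weights have total absolute value at most
$3^n$. The sets containing $S$ have total weight $z^{|S|}$. Since
$W(U)=\sum_{S\subseteq U}w(S)$,
\be
F_z(K):=\Lambda_z[W]=-\frac z2\sum_i\ln K_{ii}+\sum_{k\ge2}D(k)z^k.
\label{Fz}
\ee

We first choose the cell. Fix $2<\kappa_0<\kappa$ with
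$\Gamma(\kappa_0)>\Gamma'$, and $0<\epsilon_0\le1/8$ with
$(\kappa_0+2\epsilon_0)/(1-2\epsilon_0)\le\kappa$. By Theorem 1(c) and Cauchy's
coefficient estimate, there are an $m\times m$ matrix $K_1$ with spectrum in
$[1,\kappa_0]$ and a point $|z|=1$ such that
$|F_z(K_1)|\ge\Gamma(\kappa_0)^{m-o(m)}$. Put $K_s=I+s(K_1-I)$, and let $G^U$
be the inverse of $(K_s)_U$, extended by zeros. Then $F_z(K_0)=0$ and
\be
\frac d{ds}F_z(K_s)=-\frac12\sum_{i,j}(K_1-I)_{ij}\,\Lambda_z[G^U_{ij}].
\ee
So for some $s\in[0,1]$ and some $i,j$, the number $g=\Lambda_z[G^U_{ij}]$
satisfies $|g|\ge\Gamma(\kappa_0)^{m-o(m)}$. Fix $m$ so large that
\be
\frac{\epsilon_0|g|}{em}>(\Gamma')^m.
\label{cellsize}
\ee

Arrange $N\ge3$ copies of $K_s$ in a ring, and join spin $j$ of each cell to
spin $i$ of the next. Let $V$ be the adjacency matrix of these bonds, so that
$\|V\|\le2$, and put $K(\epsilon)=K_s^{\oplus N}-\epsilon V$. For real
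$|\epsilon|\le\epsilon_0$, its spectrum lies in
$[1-2\epsilon_0,\kappa_0+2\epsilon_0]$. This gives the bounds on the condition
number and the variances. The term of order $\ell$ in the Neumann series for
$K(\epsilon)^{-1}$ has norm at most $4^{-\ell}$ and connects cells at distance
at most $\ell$. This gives the bound on the covariances.

With $G^U$ now referring to the $N$ uncoupled cells,
\be
F_z(K(\epsilon))=F_z(K(0))+\sum_{\ell\ge1}\beta_\ell\,\epsilon^\ell,\qquad
\beta_\ell=\frac1{2\ell}\Lambda_z\big[\Tr(G^UV)^\ell\big],\qquad
|\beta_\ell|\le n3^n2^\ell.
\ee
Each factor $V$ moves to a neighboring cell. Because $N$ is odd, a closed walk
of $N$ such steps must go once around the ring. There are $2N$ choices of
starting cell and direction, and each contributes one factor $G_{ij}^U$ per
cell. The average factorizes, so $\beta_N=g^N$.

Truncating the series at degree $n$ causes an error of at most $1$ for
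$|\epsilon|\le\epsilon_0$. By V.~Markov's coefficient inequality
\cite{Rivlin}, a polynomial of degree at most $n$ that is bounded by $1$ on
$[-1,1]$ has $N$th coefficient at most $n^N/N!$ in magnitude. (For complex
coefficients, multiply by a phase and take the real part.) Since
$n^N/N!\le(em)^N$, there is a real $|\epsilon|\le\epsilon_0$ with
\be
|F_z(K(\epsilon))|\ge\left(\frac{\epsilon_0|g|}{em}\right)^N-1.
\ee
By Eq.~(\ref{Fz}), the left side is at most $2n\max_{k\ge2}|C_n(k)|+O(n)$. The
strict inequality (\ref{cellsize}) now proves the theorem for large $N$.
\hfill$\square$

\section{Summary}
\label{SEC-Summary}

For Gaussian variables with a fixed bound on the condition number, we have
found the largest possible complexity, to exponential order, at every scale
proportional to the system size. Table \ref{TAB} compares the resulting growth
constants with that of the infinite-range antiferromagnet.

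\begin{table}[h]
\begin{tabular}{|c|c|c|c|c|}
\hline
$\kappa$ & {\bf Largest amplitude:} $\Gamma$ & {\bf Its scale:} $x^*$ &
{\bf Antiferromagnet:} $\Gamma_{\rm AF}$ & {\bf Co-information:} $2\eta$\\
\hline
$\to2^+$ & 1 & 0 & 1 & 0.343\\
4.5 & 1.286 & 0.444 & 1.234 & 0.718\\
8 & 1.571 & 0.545 & 1.436 & 0.955\\
18 & 1.941 & 0.606 & 1.660 & 1.237\\
50 & 2.306 & 0.637 & 1.835 & 1.504\\
$\to\infty$ & 3 & $2/3$ & 2 & 2\\
\hline
\end{tabular}
\caption{Growth factors per spin at condition number $\kappa$, and the
relative scale $x^*=k/n$ at which the largest exponent occurs.}
\label{TAB}
\end{table}

An exponentially large oscillation does say something about a Gaussian system:
its condition number exceeds $2$, however the individual variables are
rescaled. It does not show that any combination of the variables is pinned, or
that there are long-range correlations. By Theorem 2, a ring of weakly coupled
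cells with condition number just above $2$ can already produce one.

The proof does not identify the rank of an extremal projection at finite
$\kappa$, nor the subexponential factors. It also leaves open whether, and at
what coupling, exponential oscillations begin in particular models such as the
triangular antiferromagnet or the spin glass.

\end{document}
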